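# Learning, Priors, and Strategic Stability

Claude

*Autonomous unpublished manuscript*

**Abstract.** Steady-state learning can sustain equilibria that violate forward induction if agents start with suitable priors. We ask which predictions hold whatever the priors are. In any finite game in which agents observe their opponents' strategies, a closed set that contains a patiently stable profile for all non-doctrinaire priors contains a Kohlberg–Mertens stable set. We obtain an exact characterization under two further conditions: predictions must survive the addition of payoff-irrelevant outsiders, however these break ties, and no undominated strategy gives its owner the same payoffs as a mixture of other strategies. The minimal predictions are then the components of nonzero index of the set of equilibria in *locally undominated* strategies. Under the same two conditions, every prediction contains a stable set and a proper equilibrium for any feedback that reveals agents' own payoffs, including feedback that leads them to experiment.

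**Keywords:** learning in games, strategic stability, forward induction, fixed point index

## 1 Introduction

One aim of the theory of learning in games is to tell us which equilibrium refinements to trust. In signaling games, the steady-state model of Fudenberg and Levine (1993) yields restrictions that resemble those derived from strategic stability (Fudenberg and He (2018), Clark and Fudenberg (2021)). Clark, Fudenberg, and He (2022) show that the resemblance does not extend to other games. Patient and long-lived agents can settle on equilibria that fail forward induction and iterated weak dominance, even when they see their opponents' entire strategies.

These examples show what can happen for *some* prior beliefs. An analyst who does not know the priors needs to know which outcomes are available for *all* of them. This is also the quantifier in Kohlberg and Mertens (1986), whose stable sets must survive all small trembles. We show that with this quantifier, learning provides a foundation for strategic stability.

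Call a closed set of strategy profiles *prior-free* if it contains a long-run outcome of learning for all non-doctrinaire priors and all optimal policies. Theorem 1 shows that in every finite game in which agents observe strategies, each prior-free set contains a stable set. No agent in the model trembles or reasons about anyone else's payoffs. The proof constructs priors under which almost all agents act as if they faced the same perturbed game.

Call a set *robust* if it remains prior-free when we add outsiders whose actions do not affect the original players' payoffs. Theorem 2 assumes that agents observe strategies and that no undominated strategy is redundant, which holds in the reduced normal form of almost every extensive-form game. It determines exactly which sets can arise as the set of long-run outcomes. It follows that the minimal robust sets are the components of nonzero index of the set of equilibria in locally undominated strategies. These components exist, are connected, use no weakly dominated pure strategy, and contain both a stable set and a proper equilibrium.

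Theorem 3 drops the assumption that strategies are observed. In games without redundant strategies, every robust set contains a stable set and a proper equilibrium, whatever the terminal node partitions.

The results use the full class of non-doctrinaire priors, including priors that are very far from Dirichlet. Theorems 2 and 3 also use outsiders who see all strategies, are indifferent among their actions, and break ties in a way that we design.

The closest result we know goes in the other direction. Fudenberg and He (2026b) study generic signaling games with independent priors, Dirichlet-like receiver priors, and planning horizons comparable to lifetimes. They show that every Mertens-stable outcome is a limit of learning, but that outcomes that fail the Intuitive Criterion can be limits too. Swinkels (1993) and Demichelis and Ritzberger (2003) derive strategic stability from asymptotic stability under evolutionary dynamics, given topological conditions on the attracting set. Govindan and Wilson (2005) and Govindan, Laraki, and Pahl (2024), building on O'Neill (1953), characterize Nash components of nonzero index by perturbing the payoffs of equivalent games. We adapt their topological argument, but our payoffs never change, and Section 3.2 shows that the resulting concept is different. Robustness to outsiders is modeled on the small worlds axiom of Mertens (1992).

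## 2 Informal Overview of the Learning Model

Each player role is filled by a continuum of agents who are randomly matched every period. Agents survive with probability $\gamma$ and discount the future by $\delta$. A newcomer has a prior over the aggregate play of the other populations, updates it with what she sees in her own matches, and behaves optimally. In a steady state, the play that agents learn about is the play that their learning generates. Patiently stable profiles are limits of steady states as $\gamma\to1$ and then $\delta\to1$.

Long-lived agents who observe strategies learn aggregate play almost exactly. Their priors still determine how they compare events that are all very rare, and thus how they choose among strategies that do almost equally well. Trembles play the same part in the theory of refinements. However, agents differ in age and in what they have seen, so their beliefs need not correspond to any single perturbed game. Our proofs show how to control these differences.

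## 3 Examples

In both examples agents observe strategies.

### 3.1 Forward Induction

The following game is from Clark, Fudenberg, and He (2022, Section 6.2).

| | **X** | **Y** |
|---|---|---|
| **A** | 2, 2 | 0, 0 |
| **B** | 1, 1 | 1, 1 |
| **C** | −10, 0 | −10, 1 |

Iterated weak dominance selects (**A**, **X**). They show that (**B**, **Y**) is patiently stable for some priors under which P2 thinks **C** much more likely than **A**.

**Claim 1.** *The set $\{(\mathbf A,\mathbf X)\}$ is robust. The set of profiles in which P1 plays $\mathbf B$ is not prior-free.*

The first part follows from Proposition 2 below, since a strict equilibrium has index $1$. For the second, let P1 tremble to **A** and to **C** with the same small probability. In an equilibrium of the perturbed game **A** is at least as likely as **C**, so P2 strictly prefers **X**, and P1 strictly prefers **A**. The profiles with **B** therefore contain no stable set, and Theorem 1 applies.

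### 3.2 A Robust Equilibrium in a Nash Component of Index Zero

Consider the symmetric two-player game with the following payoffs for the row player.

| | **A** | **B** | **A′** | **M** | **C** |
|---|---|---|---|---|---|
| **A** | 2 | 0 | 0 | 0 | 0 |
| **B** | 0 | 2 | 0 | 0 | 0 |
| **A′** | 2 | 0 | 0 | 0 | −1 |
| **M** | 1 | 1 | 0 | 0 | −1 |
| **C** | −1 | −1 | −1 | −1 | −1 |

**Claim 2.** *The set $\{(\mathbf A,\mathbf A)\}$ is robust, although the Nash component that contains it has index zero.*

Only **A** and **B** are undominated. The equilibria in these strategies are (**A**, **A**), (**B**, **B**), and the equal mixture, with indices $1$, $1$, and $-1$ in the sense of Section 6.1. So Proposition 2 shows that $\{(\mathbf A,\mathbf A)\}$ is robust. The symmetric profiles on the segments from **A** to **A′** to **M** to $\frac12\mathbf A+\frac12\mathbf B$ are all Nash equilibria, while (**B**, **B**) is strict. The Nash component of (**A**, **A**) thus has index $1-1=0$. It is held together by strategies that learning agents never use.

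## 4 The Learning Model

We use the model of Clark, Fudenberg, and He (2022). The stage game $G$ has $I\ge2$ players, disjoint strategy sets $S_i$ with $2\le|S_i|\le K$, and payoffs $u_i$, which we rescale to lie in $[0,1]$. Let $\Pi_i=\Delta(S_i)$ and $\Pi=\times_i\Pi_i$, with the sup norm. For $\theta\in\Pi_{-i}$ and $x\in S_{-i}$, write $\theta(x)=\prod_{j\neq i}\theta_j(x_j)$.

Player $i$ has a *terminal node partition* $\mathcal P_i$ of the pure strategy profiles, and $u_i$ is constant on its cells. After each match she sees the cell that contains the profile played. Agents *observe strategies* if all the partitions are discrete. The feedback of an extensive form without chance moves is obtained by grouping the profiles that lead to the same terminal node.

A prior over the other populations' strategies is *non-doctrinaire* if it has a density that is strictly positive on the interior. An *environment* specifies a non-doctrinaire prior for each role. For each $\delta,\gamma\in[0,1)$, it also specifies a deterministic policy for each role that maximizes expected $\delta\gamma$-discounted payoff after every history. The *aggregate response* of role $i$ is
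$$\mathscr R_i^{\delta,\gamma}(\pi)(s)=\sum_{t\ge0}(1-\gamma)\gamma^t\,\Pr{}_{\pi_{-i}}(\text{an agent of age }t\text{ plays }s).$$
It is continuous in $\pi$, and the *steady states* are the fixed points of $\mathscr R^{\delta,\gamma}$. We write $T=1/(1-\gamma)$.

**Definition 1.** In a given environment, a profile is **$\delta$-stable** if it is a limit of steady states along a sequence $\gamma_k\to1$. It is **patiently stable** if it is a limit of $\delta_j$-stable profiles along a sequence $\delta_j\to1$.

The set of patiently stable profiles of an environment is nonempty and compact.

**Definition 2.** A closed set $C\subseteq\Pi$ is **prior-free** if it contains a patiently stable profile of every environment.

An *enlargement* of the game adds finitely many roles, called *outsiders*, who move simultaneously after the original players. Each outsider sees the strategies of a fixed, possibly empty, set of players and then chooses from a finite set of actions. The players' payoffs do not change. At the end of the match, player $i$ observes her cell of $\mathcal P_i$ and the actions of a fixed set of outsiders, none of whom saw her strategy before moving.

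Outsiders are learning agents with their own payoffs and terminal node partitions, and all priors are now over the behavior strategies of all other roles. The *outcome set* of an environment for an enlargement is the projection of its patiently stable profiles onto $\Pi$. The game counts as an enlargement of itself.

**Definition 3.** A closed set $C\subseteq\Pi$ is **robust** if it meets the outcome set of every environment for every enlargement.

If agents observe strategies, what a player learns does not depend on her own choice, with or without outsiders. She then plays a myopic best reply to her posterior.

## 5 Prior-Free Sets and Strategic Stability

For a small vector $\eta\gg0$ indexed by pure strategies, let $G(\eta)$ be the game in which each player is restricted to $\pi_i\ge\eta_i$. A closed set *survives trembles* if each of its neighborhoods contains an equilibrium of $G(\eta)$ for all sufficiently small $\eta\gg0$. A *stable set* is a minimal closed set of Nash equilibria that survives trembles.

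Kohlberg and Mertens (1986, Proposition 6) show that a stable set contains a stable set of the game obtained by deleting a weakly dominated strategy, or a strategy that is a best reply at none of its points. These are their iterated dominance and forward induction properties.

**Theorem 1.** *Suppose agents observe strategies, and let $C\subseteq\Pi$ be a closed set that contains no stable set. There are non-doctrinaire priors, with continuous densities and independent across opponents, and a neighborhood of $C$, such that for all $\gamma$ close enough to $1$, all $\delta$, and all optimal policies, no steady state lies in that neighborhood. Hence every prior-free set contains a stable set.*

In particular, fix an extensive form with normal form $G$. If a distribution over its terminal nodes arises from a patiently stable profile in every environment with observed strategies, then it is the outcome of a stable set.

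The proof, in Appendix A.1, starts from a curve of trembles $\eta(\epsilon)$ whose perturbed games have no equilibria near $C$. A Dirichlet prior acts like a tremble of size $1/t$ at age $t$. This varies across agents and can be swamped by sampling error. We instead use a density that falls extremely fast as a strategy violates the constraints $\theta_j\ge\eta_j(\epsilon)$ for smaller and smaller $\epsilon$.

An agent then believes the best-fitting strategy subject to these constraints, for an $\epsilon$ that barely depends on her age. So almost everyone has nearly the same belief. This belief puts the minimum permitted weight on strategies that almost no one uses, which makes it an approximate equilibrium of the perturbed game.

## 6 Observability and Robust Sets

### 6.1 Local Dominance

**Definition 4.** A strategy $s\in S_i$ is **locally dominated** at $\pi$ if there are $\sigma\in\Pi_i$ and a neighborhood $N$ of $\pi_{-i}$ in $\Pi_{-i}$ such that $u_i(\sigma,\theta)\ge u_i(s,\theta)$ for all $\theta\in N$, with strict inequality for some $\theta\in N$.

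Let $A(s)$ be the set of profiles at which $s$ is not locally dominated. Let $A^\circ(s)$ be the closure of the set of profiles to which $s$ is the unique best reply.

**Definition 5.** The game has **no redundant strategies** if no pure strategy that is not weakly dominated gives its owner the same payoff, against every $x\in S_{-i}$, as some fixed mixture of her other pure strategies.

**Claim 3.** *Fix a game tree with perfect recall and no chance moves, and identify strategies that differ only at information sets that they preclude. For almost all payoffs, the resulting normal form has no redundant strategies.*

**Lemma 1.** *The sets $A(s)$, $s\in S_i$, are closed and semialgebraic, and they cover $\Pi$. If $\pi\in A(s)$, then $s$ is a best reply to $\pi$ and is not weakly dominated, and with two players the converse holds. If there are no redundant strategies, the sets $A^\circ(s)\subseteq A(s)$, $s\in S_i$, also cover $\Pi$, and with two players $A^\circ(s)=A(s)$.*

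Appendix A.2 proves both statements. Define
$$B(\pi)=\times_i\,\Delta\{s\in S_i:\pi\in A(s)\},\qquad E=\{\pi:\pi\in B(\pi)\}.$$
Thus $E$ is the set of equilibria in locally undominated strategies. When there are no redundant strategies, define $B^\circ$ and $E^\circ$ in the same way from the sets $A^\circ(s)$. The correspondence $B^\circ$ is the refined best reply correspondence of Balkenborg, Hofbauer, and Kuzmics (2013).

Both correspondences have closed graphs and nonempty convex values. Their fixed point sets are semialgebraic, so they have finitely many connected components. We call a component of $E$ or $E^\circ$ *essential* if its fixed point index under $B$ or $B^\circ$, respectively, is nonzero.

We use the following standard facts about such correspondences on compact convex sets (McLennan (2018)). They can be approximated in graph by continuous functions. The index is additive, sums to $1$, and is multiplicative across products. On an open set with no fixed points on its boundary, every such correspondence whose graph lies in a small enough neighborhood of the original graph has the same index. If that index is nonzero, the set contains a fixed point.

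**Proposition 1.** *The set $E$ has an essential component, and each essential component contains a stable set and a proper equilibrium. The same holds for $E^\circ$ if there are no redundant strategies.*

The proof is in Appendix A.3. A proper equilibrium induces a sequential equilibrium outcome in every extensive form with the given normal form (van Damme (1984), Kohlberg and Mertens (1986)), so essential components also satisfy backward induction.

### 6.2 A Characterization when Agents Observe Strategies

**Proposition 2.** *Suppose agents observe strategies. The outcome set of every environment for every enlargement is contained in $E$ and meets every essential component of $E$.*

Appendix A.4 shows that experienced agents stop using locally dominated strategies, so that the aggregate response approximates $B$. The next result says that learning imposes no other restriction.

**Theorem 2.** *Suppose agents observe strategies and there are no redundant strategies. A set $X\subseteq\Pi$ is the outcome set of some environment for some enlargement if and only if it is a closed subset of $E$ that meets every essential component of $E$. Consequently, a closed set is robust if and only if it contains an essential component of $E$.*

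The proof, in Appendix A.5, has three parts. First, we construct maps close to $B$ whose fixed points are all near $X$. Second, we construct priors under which an agent follows an outsider's advice whenever the advised strategy is locally undominated at some profile close to the truth. Third, we let the outsiders estimate aggregate play and give advice according to these maps. Advice is rare, so different agents hear different advice, and its frequency determines how the population mixes.

### 6.3 Arbitrary Terminal Node Partitions

With coarser feedback, agents may have reason to experiment. The same construction can make them so confident in the advice that they do not, however patient they are.

**Theorem 3.** *Suppose there are no redundant strategies, and fix any terminal node partitions. Every closed subset of $E^\circ$ that meets every essential component of $E^\circ$ is the outcome set of some environment for some enlargement. Consequently, every robust set contains an essential component of $E^\circ$, and hence a stable set and a proper equilibrium.*

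The estimates in Appendix A.5 are uniform in $\delta$, so the order of limits plays no role.

With two players $B^\circ=B$. Theorems 2 and 3 then imply that, absent redundant strategies, a set that is robust under some terminal node partitions is robust when strategies are observed. In contrast, Clark, Fudenberg, and He (2022, Section 6.4) show that coarser feedback can either add or remove patiently stable profiles.

## 7 Conclusion

Whether learning supports strategic stability depends on how one treats the priors. Particular priors can sustain equilibria that fail forward induction. But when strategies are observed, a prediction that holds for all priors must contain a stable set. If there are no redundant strategies, the minimal predictions that also survive the addition of outsiders are exactly the essential components of $E$.

We have not determined whether Theorem 1 extends to coarse feedback without outsiders, or whether it holds for priors comparable to Dirichlet distributions. Theorem 3 gives only a necessary condition for robustness. We do not claim that small robust sets exist under coarse feedback, where non-doctrinaire priors can sustain outcomes that are not Nash (Fudenberg and He (2026a)). Finally, our results concern steady states and do not say which of them attract the population dynamics.

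# Appendix

## A Omitted Proofs

### A.1 Proof of Theorem 1

*Step 1: A curve of trembles.* Suppose $C$ survived trembles. Then so would the set of Nash equilibria in $C$, because limits of equilibria of $G(\eta)$ as $\eta\to0$ are Nash. Survival passes to intersections of chains of compact sets, so by Zorn's lemma $C$ would contain a stable set.

Hence $C$ has a compact semialgebraic neighborhood $V$ such that $0$ is in the closure of the semialgebraic set
$$\{\eta\gg0:G(\eta)\text{ has no equilibrium in }V\}.$$
The Nash curve selection lemma (Bochnak, Coste, and Roy (1998, Proposition 8.1.13)) gives an analytic semialgebraic curve $\eta(\epsilon)$, $\epsilon\in[0,\bar\epsilon]$, with $\eta(0)=0$, that lies in this set for $\epsilon>0$. After shrinking $\bar\epsilon$, each coordinate is strictly increasing, Lipschitz, and at most $1/(4K)$.

For $s\in S_i$ let $\ell(s,b)=\max_{s'\in S_i}u_i(s',b_{-i})-u_i(s,b_{-i})$. For a profile $b\ge\eta$, let
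$$\Gamma(\eta,b)=\sum_i\sum_{s\in S_i}\big(b_i(s)-\eta_i(s)\big)\,\ell(s,b).$$
This is nonnegative, and it is zero exactly when $b$ is an equilibrium of $G(\eta)$. A positive semialgebraic function of $\epsilon$ is bounded below by a power of $\epsilon$ near $0$. So there is an $M$ such that, for all small $\epsilon$, every coordinate of $\eta(\epsilon)$ is at least $\epsilon^M$ and
$$\Gamma(\eta(\epsilon),b)\ge\epsilon^M\quad\text{for all }b\in V\text{ with }b\ge\eta(\epsilon).\tag{1}$$

*Step 2: The priors.* Let $e_j(\theta_j)=\max\{\epsilon\le\bar\epsilon:\theta_j\ge\eta_j(\epsilon)\}$. This is continuous, and it is positive on the interior of $\Pi_j$. Let $\Psi(\epsilon)=\exp\exp\exp(1/\epsilon)$. Each agent's prior is independent across opponents, and its density for opponent $j$ is proportional to
$$g^j(\theta_j)=\exp\big(-\Psi(e_j(\theta_j))\big).$$

For large $T$, define $\epsilon<\epsilon'$ by $\Psi(\epsilon)=T^4$ and $\Psi(\epsilon')=T^{1/4}$. Put $\eta=\eta(\epsilon)$ and
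$$a=e^{-1/\epsilon}=1/\log\log(T^4).$$
As $T\to\infty$, $a$ is eventually smaller than any power of $\epsilon$ and larger than any negative power of $T$. Since $e^{1/\epsilon}-e^{1/\epsilon'}=\log16$, we have $1/\epsilon-1/\epsilon'=O(a)$. Hence $\epsilon'-\epsilon=o(a)$ and
$$\|\eta(\epsilon')-\eta\|=o(a).\tag{2}$$
The estimates below hold for large $T$, uniformly over $\delta$, optimal policies, and steady states.

*Step 3: Almost all agents have nearly the same belief.* Let $\pi$ be a steady state. Define
$$b_j(s)=\max\{\eta_j(s),\ \pi_j(s)/\lambda_j\},$$
where $\lambda_j\ge1$ makes these numbers sum to one. Since $1\le\sum_s\eta_j(s)+1/\lambda_j$, we have $\lambda_j\to1$ and $\|b-\pi\|\to0$. For $\theta_j\ge\eta_j$,
$$\sum_s\pi_j(s)\log\frac{b_j(s)}{\theta_j(s)}\ \ge\ \lambda_j\sum_sb_j(s)\log\frac{b_j(s)}{\theta_j(s)}\ \ge\ 2\|b_j-\theta_j\|^2.\tag{3}$$
For the first inequality, note that $\pi_j(s)\le\lambda_jb_j(s)$. If this is strict, then $b_j(s)=\eta_j(s)\le\theta_j(s)$ and the logarithm is nonpositive. The second inequality is Pinsker's.

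Call an agent *typical* if her age $t$ is in $[T^{1/2},T^2]$ and the empirical frequencies $\hat\pi_j$ that she has seen are within $T^{-1/8}$ of $\pi_j$ for each opponent $j$. By Chebyshev's inequality, the other agents have mass $O(T^{-1/4})$. A typical agent's posterior density about $j$ is proportional to $Lg^j$, where
$$L(\theta_j)=\prod_s\big(\theta_j(s)/b_j(s)\big)^{t\hat\pi_j(s)}.$$
We bound $Lg^j$ on three sets.

First, consider the points $(1-a)b_j+a\theta'$ with $\theta'\in\Pi_j$ and $\theta'\ge1/(2K)$. They are at least $\eta_j+a/(4K)$, which is at least $\eta_j(\epsilon')$ by (2). At these points $g^j\ge\exp(-T^{1/4})$ and $L\ge(1-a)^t\ge e^{-2at}$. Their volume is at least a constant times $a^K$. Since $at\ge aT^{1/2}$, it follows that $\int Lg^j\ge e^{-3at}$.

Second, if $\theta_j\not\ge\eta_j$, then $g^j\le\exp(-T^4)$ and $L\le\epsilon^{-Mt}\le\exp(T^3)$. So $Lg^j\le e^{-7at}$.

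Third, if $\theta_j\ge\eta_j$ and $\|\theta_j-b_j\|\ge2\sqrt a$, then $g^j\le1$, and (3) gives
$$t^{-1}\log L\le-8a+KT^{-1/8}M\log(1/\epsilon)\le-7a.$$

The posterior probability that $\|\theta_j-b_j\|\ge2\sqrt a$ is therefore $O(e^{-4at})$. So the posterior mean is within $3\sqrt a$ of $b_j$.

*Step 4: Conclusion.* A typical agent best responds to the product of her posterior means, so her strategy satisfies $\ell(s,b)\le c\sqrt a$ for a constant $c$ that depends only on the game. A strategy $s\in S_i$ with a larger loss is used only by atypical agents. For it, $\pi_i(s)=O(T^{-1/4})<\epsilon^M\le\eta_i(s)$, and so $b_i(s)=\eta_i(s)$.

Thus $\Gamma(\eta,b)\le Ic\sqrt a<\epsilon^M$, and (1) implies $b\notin V$. Since $\|b-\pi\|\to0$, the profile $\pi$ lies outside a fixed neighborhood of $C$ for all large $T$. ∎

### A.2 Proofs of Lemma 1 and Claim 3

We begin with a lemma that is also used in Appendix A.5.

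**Lemma 2.** *Let $s\in S_i$, and let $N$ be an open ball in $\Pi_{-i}$ around $\pi_{-i}$.*

*(a) If $f=u_i(\sigma,\cdot)-u_i(s,\cdot)$ is nonnegative on $N$ and is not identically zero on $\Pi_{-i}$, then $f>0$ at every completely mixed point of $N$.*

*(b) If there are no redundant strategies and $\pi\in A(s)$, then $s$ is the unique best reply to some absolutely continuous probability measure whose support is a compact set of completely mixed points of $N$.*

*Proof.* (a) A nonzero polynomial does not vanish on a ball, so $f(\theta')>0$ for some $\theta'\in N$. If $\theta\in N$ is completely mixed, then $\theta=\lambda\theta'+(1-\lambda)\theta''$ for some small $\lambda>0$ and some $\theta''\in N$. Since $N$ is a product set and $f$ is multi-affine, $f(\theta)\ge\lambda^{I-1}f(\theta')>0$. In particular, a weakly dominated strategy is locally dominated everywhere.

(b) As $w$ ranges over these measures, the vectors $(u_i(s,w)-u_i(s',w))_{s'\ne s}$ form a convex set. Suppose it misses the open positive orthant. Separation gives $\sigma\in\Delta(S_i\setminus\{s\})$ with $u_i(\sigma,w)\ge u_i(s,w)$ for all $w$, and hence $u_i(\sigma,\cdot)\ge u_i(s,\cdot)$ on $N$. Because $\pi\in A(s)$, equality holds on $N$, and therefore everywhere. Since $s$ is not weakly dominated, this contradicts the absence of redundant strategies. ∎

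*Proof of Lemma 1.* By Lemma 2(a), a strategy that is locally dominated at $\pi$ is locally dominated at all nearby profiles. So $A(s)$ is closed. It is semialgebraic by the Tarski–Seidenberg theorem, as is $A^\circ(s)$. Strategies that are weakly dominated, or are not best replies, are locally dominated. By Lemma 2(a), a best reply to a completely mixed $\pi$ is not locally dominated at $\pi$, so the closed sets $A(s)$ cover $\Pi$.

With two players, suppose $s$ is a best reply to $\pi$ and is locally dominated there by $\sigma$. The affine function $u_i(\sigma,\cdot)-u_i(s,\cdot)$ is zero at $\pi_{-i}$ and nonnegative nearby. It is therefore nonnegative on $\Pi_{-i}$, so $s$ is weakly dominated.

A unique best reply is not locally dominated, so $A^\circ(s)\subseteq A(s)$. At a completely mixed profile outside the zero sets of finitely many nonzero polynomials, all best replies of a player are undominated and have the same payoff function. Without redundant strategies the best reply there is unique. Such profiles are dense, so the sets $A^\circ(s)$ cover $\Pi$. With two players, the mean of the measure in Lemma 2(b) is a point of $N$ to which $s$ is the unique best reply, so $A(s)\subseteq A^\circ(s)$. ∎

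*Proof of Claim 3.* Fix a player $i$, a complete plan $\hat s$, and a full-support $\mu\in\Delta(S_{-i})$. For an information set $h$ of $i$ and an action $a\ne\hat s(h)$, consider the two plans that take the actions leading to $h$, choose $a$ and $\hat s(h)$ respectively at $h$, and follow $\hat s$ elsewhere. Let $f_{h,a}(u_i,\mu)$ be the payoff of the first minus the payoff of the second.

For fixed $\mu$, these linear functions of the terminal payoffs $u_i$ are linearly independent. To see this, suppose a linear combination vanishes. The same combination of the differences of realization plans then vanishes at every terminal node. By induction from the end of the tree, it vanishes on every sequence of $i$'s actions. Its value on the sequence ending in $(h,a)$ is the coefficient of $f_{h,a}$.

By the transversality theorem, for almost every $u_i$, every $\hat s$, and every full-support $\mu$, those $f_{h,a}$ that vanish at $\mu$ have linearly independent derivatives in $\mu$.

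An undominated $s$ is a best reply to some full-support $\mu$ (Pearce (1984, Lemma 4)). Extend it to a plan $\hat s$ that is optimal at every information set, so that all $f_{h,a}\le0$. A small change in $\mu$ makes them all negative. By backward induction, $s$ is then the unique best reply, so it is not equivalent to a mixture of other strategies. ∎

### A.3 Proof of Proposition 1

We give the argument for $E$; it is the same for $E^\circ$. The indices sum to $1$, so some component is essential. Let $Z$ be any essential component, and let $U$ be a small neighborhood of $Z$.

Replace each $\sigma\in B(\pi)$ by the profile with components $\eta_i+(1-\sum_s\eta_i(s))\sigma_i$. For small $\eta$, the graph of the resulting correspondence is close to that of $B$, so it has a fixed point in $U$. This point is an equilibrium of $G(\eta)$. Thus $Z$ survives trembles, and it contains a stable set by Step 1 of Appendix A.1.

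Next, following Myerson (1978), let $B^\epsilon(\pi)$ consist of the $\sigma\in\Pi$ such that, for all $i$ and $s,s'\in S_i$:

- $\sigma_i(s)\ge\epsilon^K/K$;
- $\sigma_i(s)\le\epsilon\,\sigma_i(s')$ if $u_i(s,\pi_{-i})<u_i(s',\pi_{-i})$;
- $\sigma_i(s)\le\epsilon$ if $\pi\notin A(s)$.

This correspondence has a closed graph and convex values. To see that the values are nonempty, rank each player's strategies by payoff, starting with an $s$ such that $\pi\in A(s)$, and use weights proportional to $1,\epsilon,\epsilon^2,\dots$. Its graph is within $K\epsilon$ of that of $B$, so for small $\epsilon$ it has a fixed point in $U$, which is $\epsilon$-proper. Shrinking $U$ and $\epsilon$ gives a proper equilibrium in $Z$. ∎

### A.4 Proof of Proposition 2

Let $\Omega$ be the set of behavior strategy profiles of the outsiders. Suppose $s\in S_i$ is locally dominated at $\pi^*$ by $\sigma$. Choose $r>0$ so that $f=u_i(\sigma,\cdot)-u_i(s,\cdot)$ is nonnegative on the open ball $N$ of radius $4r$ around $\pi^*_{-i}$.

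We first show that the probability that an agent of age $t$ plays $s$ tends to $0$, uniformly over true profiles $(\pi,\omega)\in\Pi\times\Omega$ with $\|\pi-\pi^*\|\le r$. The argument follows Schwartz (1965).

Write $\Xi=\Pi_{-i}\times\Omega$ and $\xi^0=(\pi_{-i},\omega)$. Let $g_i$ be the prior, and let $P_\xi(y)$ be the probability under $\xi\in\Xi$ of a sequence $y$ of $t$ observations of the other roles. Since $f\ge-1$, an agent who has seen $y$ can play $s$ only if
$$\int_{N\times\Omega}f\,P_\xi(y)\,dg_i\ \le\ \int_{N^c\times\Omega}P_\xi(y)\,dg_i.\tag{4}$$

Fix a small $a\in(0,r)$. The set $(1-a)\xi^0+a\Xi$ lies in $N\times\Omega$. On it, $P_\xi(y)\ge(1-a)^{Dt}P_{\xi^0}(y)$, where $D$ is the number of other roles. The integral of $f\,dg_i$ over this set is continuous in $\xi^0$, and it is positive by Lemma 2(a). By compactness it is at least some $m(a)>0$. So the left side of (4) is at least $m(a)(1-a)^{Dt}P_{\xi^0}(y)$.

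Let $\mathcal T$ be the event that the opponents' empirical frequencies are within $2r$ of $\pi^*_{-i}$. By Hoeffding's inequality, $P_{\xi^0}(\mathcal T^c)\le2IKe^{-2r^2t}$, and $P_\xi(\mathcal T)\le e^{-8r^2t}$ for $\xi\in N^c\times\Omega$. Summing (4) over the $y\in\mathcal T$ at which it holds shows that $s$ is played with probability at most
$$2IKe^{-2r^2t}+\frac{e^{-8r^2t}}{m(a)(1-a)^{Dt}}.$$
This tends to $0$ when $a$ is small enough.

It follows that, for any $\gamma_n\to1$ and any $(\pi^n,\omega^n)$ with $\pi^n\to\pi^*$, every limit point of the players' aggregate responses lies in $B(\pi^*)$. Hence the outcome set is contained in $E$.

By compactness, it also follows that for $\gamma$ near $1$ the graph of $\mathscr R^{\delta,\gamma}$ lies in any given neighborhood of the graph of $(\pi,\omega)\mapsto B(\pi)\times\Omega$. If $U$ is a small neighborhood of an essential component $Z$, this correspondence has nonzero index on $U\times\Omega$, by multiplicativity. So $U\times\Omega$ contains a steady state for all $\gamma$ near $1$. Thus $Z\times\Omega$ contains a $\delta$-stable profile for every $\delta$, and by compactness a patiently stable one. ∎

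### A.5 Proofs of Theorems 2 and 3

We prove the two theorems together. For Theorem 3, read $A^\circ,B^\circ,E^\circ$ in place of $A,B,E$. We first establish three lemmas. The first adapts the use of Hopf's theorem by O'Neill (1953), Govindan and Wilson (2005), and Govindan, Laraki, and Pahl (2024).

**Lemma 3.** *Let $X'\subseteq E$ meet every essential component, and let $x^*\in X'$ and $\epsilon>0$. There is a continuous $F:\Pi\to\Pi$ such that:*

*(a) $F(z)$ gives $s$ probability at least $\epsilon$ only if $d(z,A(s))<\epsilon$;*

*(b) every fixed point of $F$ is within $\epsilon$ of $X'$;*

*(c) there is a closed ball $D\subseteq\operatorname{int}\Pi$, all of whose points are within $\epsilon$ of $x^*$, with $F(D)\subseteq\operatorname{int}D$.*

*Proof.* Let $W(z)$ be the set of profiles that give probability less than $\epsilon$ to every $s$ with $d(z,A(s))\ge\epsilon$. The sets $W(z)$ are convex. The graph of $W$ is open in $\Pi\times\Pi$ and contains the graph of $B$.

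For each component $Z$ of $E$, let $U_Z=\{z\in\Pi:d(z,Z)<r\}$. Take $r$ so small that these sets have disjoint closures and $z\in W(z)$ on each of them. The set $O_Z=U_Z\cap\operatorname{int}\Pi$ is open in the affine hull of $\Pi$. It is connected, since it is a union of convex sets indexed by the points of $Z$, and those with nearby indices overlap.

Choose a continuous $f:\Pi\to\operatorname{int}\Pi$ whose graph is so close to that of $B$ that $f(z)\in W(z)$ for all $z$, all fixed points of $f$ lie in the sets $U_Z$, and the index of $f$ on $U_Z$ is that of $Z$. The vector field $v(z)=f(z)-z$ has a compact set of zeros in $O_Z$. Its degree there is the index of $Z$, up to sign.

By smooth approximation and Sard's theorem, we can change $v$ on a compact subset of $O_Z$ so that it has finitely many zeros there. Since $O_Z$ is connected and has dimension at least two, these zeros lie inside an embedded closed ball in $O_Z$, whose center can be any point of $O_Z$.

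If $Z$ is essential, put the center within $\epsilon$ of a point of $X'\cap Z$. Replace $v$ on the ball by the radial extension of its boundary values, which vanishes only at the center. If $Z$ is not essential, the boundary values have degree zero, and Hopf's theorem gives an extension with no zeros.

Finally, take small concentric balls $D\subset D'$ within $\epsilon$ of $x^*$, inside the set $O_Z$ for which $x^*\in Z$. Let $z^*$ be their center. Change the field inside $D'$ so that it equals $z^*-z$ on $D$. Call the result $\tilde v$. It equals $v$ outside a compact set $Y$ with $D\subseteq Y\subseteq\bigcup_ZO_Z$, and all its zeros are within $\epsilon$ of $X'$.

For small $\lambda_0\in(0,1)$, we have $z+\lambda_0\tilde v(z)\in W(z)$ on $Y$. Let $\lambda:\Pi\to[\lambda_0,1]$ be continuous, equal to $\lambda_0$ on $Y$, and equal to $1$ outside $\bigcup_ZU_Z$. Put $F(z)=z+\lambda(z)\tilde v(z)$. On $\bigcup_ZU_Z\setminus Y$, the point $F(z)$ is a convex combination of $z$ and $f(z)$, both of which are in $W(z)$. So $F(z)\in W(z)$ everywhere, which gives (a). The fixed points of $F$ are the zeros of $\tilde v$, which gives (b). On $D$, the map $F$ contracts toward $z^*$, which gives (c). ∎

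We now describe the enlargement. For each player $i$, write $S_i=\{s^1,\dots,s^J\}$ and add four outsiders:

- an *adviser*, who announces one of $1,\dots,J$ or **Pass**;
- a *checker*, who sees the strategies of $i$'s opponents and says **Yes** or **No**;
- a *recorder* and an *echo*, each of whom names an element of $S_i$.

Only the checkers see anything before moving. Player $i$ observes the actions of her own adviser and checker. All outsiders have constant payoffs and uniform priors, and they observe the terminal node. Every policy is thus optimal for them. Checkers will always say **Yes**, and advisers will never say **Pass**.

An agent's *advice* is the highest number that she has ever heard from an adviser, or $1$ at age zero. Call a positive sequence *slow* if its logarithm is $o(t)$.

**Lemma 4.** *For every slow sequence $\Lambda_t$, there are absolutely continuous probability measures $\lambda_1,\dots,\lambda_{J+1}$ on the adviser's mixed strategies, the last of them non-doctrinaire, with the following property. For all large $t$ and every sequence of $t$ announcements from $\{1,\dots,J\}$ with maximum $k$, the marginal likelihoods $Q_l$ of the sequence under $\lambda_l$ satisfy $Q_k\ge\Lambda_tQ_l$ for all $l\ne k$.*

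*Proof.* We use two observations. First, if $\psi$ is a positive density on $(0,1)$, then $H_t(\psi)=\int(1-q)^{2t}\psi(q)\,dq$ is slow. Second, if $b_t$ is slow, then $\chi(q)=\inf_{t\ge1}b_te^{qt}$ is positive, bounded, and nondecreasing on $(0,1)$, and $(1-q)^t\chi(q)\le b_t$.

Let $\psi_1$ be uniform. Given $\psi_1,\dots,\psi_k$ with $k\le J$, set
$$b^k_t=\frac{\min_{l\le k}H_t(\psi_l)}{\Lambda_t\,(t+1)^{J+2}}.$$
Let $\chi_k$ be the function associated with this slow sequence, and let $\psi_{k+1}$ be the density proportional to $\chi_k$. Put $\bar\chi(q)=\min\{q,\chi_J(q)\}$.

Describe the adviser's strategy by the probability $q$ of **Pass** and the conditional distribution $\beta$ on $\{1,\dots,J\}$. Under $\lambda_k$ with $k\le J$, draw $q$ from $\psi_k$ and set
$$\beta=(1-\bar\chi(q))\beta'+\bar\chi(q)\beta''.$$
Here $\beta'$ is uniform on $\Delta\{1,\dots,k\}$, $\beta''$ is uniform on $\Delta\{1,\dots,J\}$, and $q,\beta',\beta''$ are independent. Under $\lambda_{J+1}$, draw $q$ from $\psi_{J+1}$ and $\beta$ uniformly and independently.

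Fix a sequence with maximum $k$. Let $\mathcal L(\beta)$ be its likelihood under $\beta$, and let $\hat{\mathcal L}=\max_\beta\mathcal L(\beta)$. Under $\lambda_k$ we have $\mathcal L(\beta)\ge(1-q)^t\mathcal L(\beta')$. A uniform prior makes all count vectors equally likely, so $\mathbb E\,\mathcal L(\beta')\ge(t+1)^{-J}\hat{\mathcal L}$. Hence
$$Q_k\ge H_t(\psi_k)\,(t+1)^{-J}\hat{\mathcal L}.$$

For $l>k$, we have $Q_l\le\hat{\mathcal L}\int(1-q)^t\psi_l(q)\,dq=O(\hat{\mathcal L}\,b_t^{l-1})$.

For $l<k$, we have $\beta(k)\le\bar\chi(q)$ under $\lambda_l$. The sequence contains $k$. Mixing $\beta$ with a point mass of weight $1/t$ on $k$ therefore shows that $\hat{\mathcal L}\ge\mathcal L(\beta)/(e\,t\,\beta(k))$. So $Q_l\le e\,t\,\hat{\mathcal L}\,b^J_t$.

In both cases $Q_k/Q_l$ is at least a positive constant times $\Lambda_t(t+1)$. ∎

**Lemma 5.** *For every sequence $r_t\to0$, there are a non-doctrinaire prior for player $i$ and an age $t_0$ with the following property. Suppose the players' aggregate profile is $\pi$, the checker always says **Yes**, and the adviser never says **Pass**. Let $t\ge t_0$ and $1/(1-\delta\gamma)\le t^2$. Under any optimal policy, outside an event of probability at most $1/t$, an agent of age $t$ whose advice $k$ satisfies $d(\pi,A(s^k))\le r_t$ plays $s^k$.*

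*Proof.* Give the outsiders that $i$ does not observe independent uniform priors; they play no further part. Let $\theta\in\Pi_{-i}$ be the opponents' play, let $\phi(x)$ be the probability that the checker says **Yes** after $x\in S_{-i}$, and put $p(x)=\theta(x)\phi(x)$.

Consider a history in which the checker always said **Yes**. The likelihood of the cells and the checker's answers is
$$L(p)=\prod_{\tau<t}\ \sum_{x\in X_\tau}p(x),$$
where $X_\tau\subseteq S_{-i}$ is the set of profiles consistent with the agent's strategy and cell at age $\tau$. This function is nondecreasing and homogeneous of degree $t$. The true value of $p$ is $\pi_{-i}(\cdot)$.

*Step 1: Beliefs that support $s^k$.* A *rationale* for $s^k$ is an absolutely continuous probability measure $w$ on $\Pi_{-i}$, with compact support in the interior, that satisfies the following condition.

- For Theorem 2, $s^k$ is the unique best reply to $w$.
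- For Theorem 3, $s^k$ is the unique best reply to every point in the support of $w$.

The *margin* of $w$ is the smallest advantage of $s^k$ over another pure strategy, against $w$ in the first case and against points of the support in the second. It is positive.

If $\pi'\in A(s^k)$, there are rationales supported arbitrarily close to $\pi'_{-i}$. This follows from Lemma 2(b) in the first case, and from the definition of $A^\circ$ in the second. Let $\underline w(x)=\min_{\theta\in\operatorname{supp}w}\theta(x)>0$. For each $n\ge2$ there is therefore a rationale with
$$\underline w(x)>(1-1/n)\,\pi'_{-i}(x)\quad\text{for all }x.\tag{5}$$
These inequalities are open in $\pi'$. By compactness, there are finite sets $\mathcal W_{k,n}$ of rationales and a number $d_n>0$ such that every $\pi'$ within $d_n$ of $A(s^k)$ satisfies (5) for some $w\in\mathcal W_{k,n}$.

For $w\in\mathcal W_{k,n}$, define a measure $\nu_{w,n}$ on pairs $(\theta,\phi)$ as follows. Draw $\theta$ from $w$. Independently, draw each $p(x)$ uniformly from $[(1-1/n)\underline w(x),\underline w(x)]$. Set $\phi(x)=p(x)/\theta(x)\le1$. This measure is absolutely continuous. Under it, $\theta$ is independent of $p$, and the likelihood depends only on $p$. So *the posterior of $\theta$ under $\nu_{w,n}$ remains $w$*.

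Let $\nu_k$ be a mixture, with positive weights, of all the $\nu_{w,n}$ with $n\ge2$ and $w\in\mathcal W_{k,n}$. If $A(s^k)$ is empty, or if $k=J+1$, let $\nu_k$ be uniform. Let $m_n>0$ be the smallest product of weight and margin among the finitely many terms with index $n$.

Choose integers $n(t)\ge2$ that tend to infinity so slowly that $r_t\le d_{n(t)}$ and $m_{n(t)}\ge1/t$ for all large $t$. Then $c_t=t^{-1}(1-1/n(t))^{2t}$ is slow. If $t$ is large and $d(\pi,A(s^k))\le r_t$, some term of $\nu_k$ with index $n(t)$ has $p\ge(1-1/n(t))^2\pi_{-i}$ throughout its support. Summing over the terms of $\nu_k$, we obtain
$$V_k:=\sum_{n,w}\text{weight}\times\text{margin}\times\int L\,d\nu_{w,n}\ \ge\ c_t\,L(\pi_{-i}).\tag{6}$$

*Step 2: The prior.* Apply Lemma 4 with $\Lambda_t=2(J+1)t^3/c_t$, and let the prior be proportional to $\sum_{l=1}^{J+1}\nu_l\otimes\lambda_l$. It is absolutely continuous, and the last term makes it non-doctrinaire. The unnormalized posterior mass of term $l$ is $Q_l\int L\,d\nu_l$.

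Given the announcements and the agent's policy, the sum of $L(p)$ over all sequences of cells is $(\sum_xp(x))^t\le1$. So $\int L\,d\nu_l/L(\pi_{-i})$ has true expectation at most $1$. By Markov's inequality, outside an event of probability at most $1/t$,
$$\sum_l\int L\,d\nu_l\le(J+1)\,t\,L(\pi_{-i}).$$
Suppose this holds, the advice is $k$, and $d(\pi,A(s^k))\le r_t$. For large $t$, Lemma 4 and (6) give
$$\sum_{l\ne k}Q_l\int L\,d\nu_l\ \le\ \frac{Q_kV_k}{2t^2}.\tag{7}$$

*Step 3: The agent's choice.* We take expectations under the unnormalized posterior.

For Theorem 2 the agent is myopic. Term $k$ contributes at least $Q_kV_k$ to the advantage of $s^k$ over any other strategy. By (7), the other terms subtract less than this. So she plays $s^k$.

For Theorem 3, an optimal policy minimizes the expected discounted loss relative to an agent who knows $\theta$. Playing $s^k$ forever loses nothing under term $k$, and at most $1/(1-\delta\gamma)\le t^2$ under the other terms. By (7), its expected loss is at most $Q_kV_k/2$. Any other strategy loses at least $Q_kV_k$ in the current period alone. So she again plays $s^k$. ∎

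*Proof of Theorems 2 and 3.* Let $X\subseteq E$ be closed and meet every essential component. Choose a sequence $x^m\in X$ whose set of accumulation points is $X$.

*Step 1: Target maps.* Let $\epsilon_m=1/(4Km)$. Apply Lemma 3 to $X$, $x^m$, and $\epsilon_m$ to obtain $F_m$ and $D_m$.

Let $\rho_m(z)$ be the profile that gives each $s\in S_i$ probability proportional to $\max\{z_i(s)-\epsilon_m,0\}$. Then $\|\rho_m(z)-z\|\le K\epsilon_m=1/(4m)$. Let $\iota_m(\pi,z)$ be the point of the segment from $\pi$ to $z$ that is closest to $z$ among those within $1/m$ of $\pi$. Define a continuous self-map of $\Pi\times\Pi$ by
$$\Phi_m(\pi,z)=(\sigma,\zeta),\qquad\zeta=F_m(\iota_m(\pi,z)),\qquad\sigma=\rho_m(\zeta).$$
By Lemma 3(a),
$$\sigma_i(s)>0\ \Longrightarrow\ d(\pi,A(s))<2/m.\tag{8}$$

At a fixed point of $\Phi_m$ we have $\pi=\rho_m(z)$, so $\iota_m(\pi,z)=z$ and $z=F_m(z)$. Hence $d(\pi,X)<1/m$.

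On the compact convex set $\{\pi:\|\pi-x^m\|\le1/(2m)\}\times D_m$, we also have $\iota_m(\pi,z)=z$. There $\zeta\in F_m(D_m)\subseteq\operatorname{int}D_m$ and $\|\sigma-x^m\|\le3/(8m)$.

By compactness and Brouwer's theorem, there is therefore a $\kappa_m>0$ such that every continuous self-map of $\Pi\times\Pi$ within $\kappa_m$ of $\Phi_m$ has two properties:

(i) all of its fixed points satisfy $d(\pi,X)<1/m$;

(ii) one of its fixed points satisfies $\|\pi-x^m\|\le1/(2m)$.

*Step 2: The outsiders' policies.* Fix $m$ and an integer $M\ge2$. Let $\pi$ be the players' aggregate play and $z\in\Pi$ that of the echoes. A recorder or adviser of age $t\ge1$ computes the empirical frequencies $(\hat\pi,\hat z)$ in his past matches and sets $(\hat\sigma,\hat\zeta)=\Phi_m(\hat\pi,\hat z)$. As $t\to\infty$, this converges in probability to $(\sigma,\zeta)=\Phi_m(\pi,z)$, uniformly in $(\pi,z)$.

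The recorder for $i$ names $s^k$, where $k$ is the smallest index with $\sum_{l\le k}\hat\zeta_i(s^l)>(t\bmod M)/M$. The echo for $i$ repeats what the recorder for $i$ named in the echo's previous match. Both name $s^1$ at age zero. As $\gamma\to1$, the aggregate response of the recorder, and that of the echo to it, are within $4/M+o(1)$ of $\zeta_i$.

The adviser for $i$ defines $\hat h_1\ge\dots\ge\hat h_{J-1}$ in $[0,M-1]$ by
$$\frac1{1+\hat h_k}=\max\Big\{\frac1M,\ \sum_{l\le k}\hat\sigma_i(s^l)\Big\}.$$
At age $\lceil T\log M\rceil+j$, for $j=1,\dots,M^2$, he announces $1+\#\{k<J:j\le M\hat h_k\}$. At all other ages he announces $1$.

Define $h_k$ in the same way from $\sigma_i$. Each of these $M^2$ ages has mass $(1+o(1))/(MT)$, and the announcement at the $j$th of them exceeds $k$ exactly when $j\le M\hat h_k$. So the aggregate probability $b_k$ of an announcement above $k$ satisfies $|Tb_k-h_k|\le2/M+o(1)$. The share of agents in role $i$ whose advice is at most $k$ is
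$$\sum_{t\ge0}(1-\gamma)\gamma^t(1-b_k)^t=\frac1{1+\gamma Tb_k}.$$
This is within $3/M+o(1)$ of $\sum_{l\le k}\sigma_i(s^l)$. So the distribution of advice is within $6/M+o(1)$ of $\sigma_i$.

All these estimates are uniform in $(\pi,z)$. We can therefore choose $M_m$, and then $\gamma_m$, so that for $\gamma\ge\gamma_m$ the distribution of advice and the echoes' response are within $\kappa_m/(4K)$ of $\sigma$ and $\zeta$. Take $\gamma_m$ strictly increasing to $1$, with $8\sqrt{1-\gamma_m}\le\kappa_m$. For $\gamma\in[\gamma_m,\gamma_{m+1})$, write $m(\gamma)=m$ and let the outsiders use the policies with parameters $m$ and $M_m$. For $\gamma<\gamma_1$, take $m(\gamma)=1$.

*Step 3: The players follow the advice.* Give the players the priors of Lemma 5 with $r_t=2/m(1-t^{-1/2})$, and any optimal policies. Take $\gamma\ge\gamma_1$ with $T^{1/2}\ge t_0$ for every player, and let $m=m(\gamma)$.

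At ages $t\in[T^{1/2},T^2]$, we have $1/(1-\delta\gamma)\le T\le t^2$. We also have $\gamma\ge1-t^{-1/2}$, and so $2/m\le r_t$. By (8) and Lemma 5, an agent follows her advice $k$ except in three cases:

- her age is outside this range, which has mass at most $3T^{-1/2}$;
- her age is in the range and the exceptional event of Lemma 5 occurs, which has mass at most $T^{-1/2}$;
- $\sigma_i(s^k)=0$, which has mass at most $\kappa_m/4$.

The players' aggregate response is therefore within $\kappa_m/(4K)+\kappa_m/4+4T^{-1/2}<\kappa_m$ of $\sigma$.

*Step 4: Steady states.* The pair $(\pi,z)$ determines the aggregate responses of the advisers and recorders. Let $\Phi^{\delta,\gamma}(\pi,z)$ be the resulting aggregate responses of the players and echoes. This map is continuous, and its fixed points correspond exactly to the steady states of the enlargement.

By Steps 2 and 3, $\Phi^{\delta,\gamma}$ is within $\kappa_{m(\gamma)}$ of $\Phi_{m(\gamma)}$ for all $\delta$ and all $\gamma$ near $1$. By (i), every limit of steady states as $\gamma\to1$ projects into $X$. By (ii) and compactness, for every $\delta$ each point of $X$ is the projection of a $\delta$-stable profile. So the outcome set is $X$.

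This proves the first assertion of Theorem 3. Together with Proposition 2 and the compactness of outcome sets, it proves the first assertion of Theorem 2.

Finally, suppose a closed set $C$ contains no essential component. Pick one point outside $C$ from each essential component. These points form an outcome set that $C$ does not meet, so $C$ is not robust. The converse in Theorem 2 follows from Proposition 2, and the last statement of Theorem 3 follows from Proposition 1. ∎
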